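# The approximability of activity preserving graph simplification

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a directed graph and $t$ acyclic traces of information propagation, MAXCOVER asks for $k$ arcs that keep as many trace nodes as possible reachable from their sources. Bonchi et al. (2013) proved that this problem is NP-hard. We determine its approximability for general acyclic traces. The greedy algorithm has ratio $O(\min\{k,t,\sqrt M\})$, where $M$ is the total number of non-source nodes in the traces. Unless P = NP, the bounds in $k$ and in $t$ are each optimal up to a constant factor, and the exponent $1/2$ is optimal. Unless NP = ZPP, the bound $\sqrt M$ is optimal up to a constant factor as well. The lower bounds hold even if the algorithm may exceed the budget by any constant factor. For tree traces we prove NP-completeness of the exact problem, already with two traces, which answers a question of Bonchi et al.

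**Keywords** Information propagation · Graph sparsification · Hardness of approximation · Expander graphs

## 1 Introduction

A large network can be summarized by the few arcs that account for most of the activity seen on it. Bonchi et al. (2013) made this idea precise without reference to a propagation model. Each observed propagation, or *trace*, is a directed acyclic subgraph (DAG) of the network. A set of arcs *covers* a node of a trace if it connects the node to a source within that trace. The MAXCOVER problem asks for $k$ arcs of maximum total coverage.

As an example, take the traces $a\to b\to c$ and $d\to b\to c$. The arc $(b,c)$ covers nothing on its own, but it adds two to the coverage once $(a,b)$ and $(d,b)$ have been selected. Coverage is therefore not submodular.

The main theorem of Bonchi et al. states that the problem is NP-hard. They give no approximation guarantee, and they show that the greedy algorithm can lose a factor $\Omega(k)$. We show that this loss is unavoidable. Write $t$ for the number of traces and $M$ for the largest possible coverage. Our results are the following.

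- For DAG traces it is NP-hard to approximate MAXCOVER within $\Omega(k)$, within $\Omega(t)$, and within $M^{1/2-\varepsilon}$ for every fixed $\varepsilon>0$. The first bound is also linear in the number of nodes and arcs of the network.
- Under randomized reductions it is hard to decide whether $k$ arcs can cover $(1-\varepsilon)M$ nodes of the DAG traces or only $O(\sqrt M)$ of them.
- The greedy algorithm has ratio $O(\min\{k,t,\sqrt M\})$, so it matches these bounds.
- The exact problem is NP-complete for tree traces. Bonchi et al. left this case open.

Section 2 discusses earlier work. Section 3 defines the problem and proves the hardness results, and Sect. 4 analyzes the greedy algorithm. Section 5 lists the remaining questions.

## 2 Related work

The reduction of Bonchi et al. (2013, Theorem 1) starts from set cover. Combined with Feige (1998), it excludes ratios below $\mathrm e/(\mathrm e-1)$ for MAXCOVER. Combined with Dinur and Steurer (2014), it gives logarithmic hardness for minimizing the number of arcs. We know of no stronger earlier lower bound for MAXCOVER. For tree traces, Bonchi et al. use the method of Nagano et al. (2011) to find optimal solutions for certain budgets, which the user cannot choose.

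Gomez-Rodriguez et al. (2010) and Mathioudakis et al. (2011) also select arcs from traces, but they maximize a likelihood. Sheldon et al. (2010) maximize reachability in sampled cascades by purchasing sets of nodes. Hardness for non-submodular objectives of this kind is often inherited from densest $k$-subgraph, as in Piccolo and Tagarelli (2026). Our reductions start from label cover.

Several of our tools are known. Encoding label cover constraints as paths is standard in network design (Dodis and Khanna 1999; Kortsarz 2001). So is gap amplification by expander walks (Ajtai et al. 1987; Alon et al. 1995). Depth-first search was used to find long paths in expanding graphs by Ben-Eliezer et al. (2012). Closest to our search are the variants for induced paths by Draganić et al. (2021) and Draganić and Keevash (2024). We also use two-point sampling (Chor and Goldreich 1989), the moment-curve directions of Wenger (1991), and the root-counting argument for small-bias sets (Alon et al. 1992).

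The difficulty specific to MAXCOVER is that every prefix of a trace earns coverage. A linear gap needs traces that are long in a good solution, but are cut off after a constant number of nodes on average in every solution of a bad instance. These traces must also be acyclic and share a graph with $O(k)$ arcs. Lemmas 1 and 2 achieve this.

## 3 Problem definition

We use the model of Bonchi et al. (2013).

**Graph and traces.** The input is a directed graph $G=(N,A)$ and a collection $\Pi$ of $t$ traces. A trace $\phi$ is an acyclic subgraph $(N_\phi,A_\phi)$ of $G$, and its *sources* $S_\phi$ are its nodes of in-degree zero. As in the original paper, different traces may have the same DAG. A *tree trace* is a directed tree rooted at its source. We put $M=\sum_\phi|N_\phi\setminus S_\phi|$.

**Definition 1** (COVERAGE) A set $A'\subseteq A$ *covers* $v\in N_\phi\setminus S_\phi$ in $\phi$ if $A'\cap A_\phi$ contains a path from $S_\phi$ to $v$. The coverage $C(A')$ is the number of covered pairs $(\phi,v)$. We write $\mathrm{OPT}(b)=\max\{C(A'):|A'|\le b\}$.

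**Problem 1** (MAXCOVER) Given $G$, $\Pi$ and $1\le k\le|A|$, find at most $k$ arcs with coverage $\mathrm{OPT}(k)$.

**Problem 2** ($(k,\eta)$-COVER) Given also $\eta\in[0,1]$, decide whether $\mathrm{OPT}(k)\ge\eta M$.

An algorithm has *ratio* $\rho\ge1$ if its coverage is at least $\mathrm{OPT}(k)/\rho$.

### 3.1 Problem characterization

Our main result is the following.

**Theorem 1** *Fix $\varepsilon\in(0,1/2)$ and an integer $B\ge1$. There are a constant $c$ and four polynomial-time reductions from 3SAT to MAXCOVER with the following properties. Each reduction maps every satisfiable formula to an instance with*
$$\mathrm{OPT}(k)\ \ge\ tk/4\ \ge\ (1-\varepsilon)M .$$
*For an unsatisfiable formula they give, respectively:*

*(a) $\mathrm{OPT}(Bk)\le ct$.*

*(b) $\mathrm{OPT}(Bk)\le ck$. Here $t$ is any prescribed number, given in unary.*

*(c) $\mathrm{OPT}(Bk)\le cM^{1/2+\varepsilon}$.*

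*(d) $\mathrm{OPT}(Bk)\le c(k+t)$ with probability at least $1/2$. Here $t=t(k)$ is any prescribed polynomially bounded, polynomial-time computable function. For $t=k$ the bound is at most $4c\sqrt M$.*

*Reductions (a)–(c) are deterministic and (d) is randomized. In every instance produced, $k$ is at least the length of the formula, $|N|,|A|\le ck$, and $M\ge tk/4$. Every trace has a single source and is an induced subgraph of $G$.*

Since the traces are induced, each of them arises from an activation order as the original model requires: any topological order will do.

**Corollary 1** *For every $B\ge1$ there is $\alpha>0$ such that the following holds for polynomial-time algorithms that may output $Bk$ arcs and are compared with $\mathrm{OPT}(k)$. Unless P = NP, none has ratio $\alpha k$, $\alpha|N|$, $\alpha|A|$ or $\alpha t$, or ratio $M^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$. Unless NP = ZPP, none has ratio $\alpha\sqrt M$. This holds even if the ratio is required only for sufficiently large values of its parameter.*

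*Proof* The gap between the two cases is at least $k/(4c)$ in (a), where $|N|,|A|\le ck$. It is at least $t/(4c)$ in (b), and $\Omega(M^{1/2-\varepsilon})$ in (c) for arbitrarily small $\varepsilon$. In (d) with $t=k$ it is $\Omega(\sqrt M)$. Coverage is computable in polynomial time, so an algorithm with ratio below the gap distinguishes the two cases. In (d) this test never rejects a satisfiable formula. Hence NP $\subseteq$ coRP, which implies NP = ZPP. □

We prove Theorem 1 in Sects. 3.1.1–3.1.5. Constants hidden in asymptotic notation depend only on $\varepsilon$ and $B$.

#### 3.1.1 Basic definitions

A *label cover* instance consists of a bipartite graph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each $e\in E$. We call the elements of $E$ *tests*. A labeling satisfies the test $e=uv$, with $u\in U$ and $v\in V$, if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* of the instance is the largest fraction of tests that one labeling satisfies.

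The following is the standard consequence of the PCP theorem and parallel repetition, applied to formulas with a bounded number of occurrences of each variable.

**Fact 1** (Arora and Safra 1998; Arora et al. 1998; Raz 1998; Feige 1998) *For every $\delta>0$ there are an integer $q$ and a polynomial-time reduction from 3SAT to label cover with alphabet size and maximum degree at most $q$. Satisfiable formulas yield value $1$, and unsatisfiable formulas yield value at most $\delta$.*

We set
$$s=512B,\qquad \delta=\frac1{256s^2},\qquad \gamma=\frac{\varepsilon}{10q^2},$$
where $q$ is given by Fact 1 for this $\delta$. Let $\Lambda_0$ be the instance produced from the formula, and let $n_0$ be its number of tests. Taking disjoint copies preserves the value. We may therefore assume that $n_0$ exceeds the length of the formula and any constant required below.

**Definition 2** (ROUTES) In an instance with $n$ tests, a *route* is a nonempty sequence of at most $\gamma n$ pairwise vertex-disjoint tests. For a route $R$ and a set $T\subseteq E$, let $h(R,T)$ be the length of the longest prefix of $R$ contained in $T$. For a family $R_1,\dots,R_t$ of routes, put
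$$\mathrm{pre}(T)=\sum_{i}h(R_i,T),\qquad \mathrm{full}(T)=|\{i:R_i\subseteq T\}| .$$
A *transition* of the family is an ordered pair of tests that are consecutive in some route. We call $T$ *small* if $|T|\le n/64$.

#### 3.1.2 From routes to traces

All four reductions use the next lemma. They differ in the choice of routes.

**Lemma 1** *Let $\Lambda$ be a label cover instance with $n$ tests and with alphabet size and maximum degree at most $q$. Let $t$ routes with $J$ distinct transitions be given, and let $W\ge 8q+2J/n$ be an integer. In time polynomial in $n$, $t$ and $W$ one can construct a MAXCOVER instance with $t$ traces and $k=4Wn$ such that:*

*(i) Every trace is induced and has one source, $|N|,|A|\le 2qk$, and $tk/4\le M\le(1+\varepsilon)tk/4$.*

*(ii) If $\Lambda$ has value $1$, then $\mathrm{OPT}(k)\ge tk/4$.*

*(iii) If $\Lambda$ has value at most $2\delta$, then some small set $T$ satisfies*
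$$\mathrm{OPT}(Bk)\le 10q^2W\bigl(t+\mathrm{pre}(T)\bigr)+k\cdot\mathrm{full}(T).\tag{1}$$

*Proof* A *link* from one node to another is a path of two arcs through a new middle node that is used for nothing else.

The graph $G$ contains the following disjoint pieces:

- for every vertex $x\in U\cup V$ and label $\sigma$, a directed *label path* $P(x,\sigma)$ with $W\deg(x)$ arcs;
- one directed path with $Wn$ arcs, called the *tail*;
- for every test $e$, two nodes $\mathrm{in}_e$ and $\mathrm{out}_e$.

For every test $e=uv$ we add links

- from $\mathrm{in}_e$ to the start of $P(u,\sigma)$, for every $\sigma\in\Sigma$;
- from the end of $P(u,\sigma)$ to the start of $P(v,\pi_e(\sigma))$, for every $\sigma\in\Sigma$;
- from the end of $P(v,\tau)$ to $\mathrm{out}_e$, for every $\tau\in\pi_e(\Sigma)$.

These links and the label paths they touch form the *gadget* of $e$. Finally, we add a link from $\mathrm{out}_e$ to $\mathrm{in}_f$ for every transition $(e,f)$, and a link from every $\mathrm{out}_e$ to the start of the tail. All links together have at most $2(4qn+J)\le Wn$ arcs.

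The trace of a route $(e_1,\dots,e_\ell)$ consists of the gadgets of its tests, the links between consecutive gadgets, the link from $\mathrm{out}_{e_\ell}$ to the tail, and the tail.

(i) The tests of a route are vertex-disjoint, so their gadgets are node-disjoint. Hence the trace is acyclic and $\mathrm{in}_{e_1}$ is its only source. A trace that contains a node of a label path or of the tail contains that whole path. A trace that contains the middle node of a link contains that link. So traces are induced.

We have $|A|\le(2q+2)Wn\le qk$ and $|N|\le2|A|$. A gadget, together with the middle node of the link that follows it in a trace, has at most
$$2q(Wq+1)+3q+3\le g:=10q^2W$$
nodes. A trace therefore has at most $g\gamma n=\varepsilon Wn$ nodes outside the tail, including its source. The tail has $Wn+1$ nodes, and the bounds on $M$ follow.

(ii) Take a labeling that satisfies all tests. Select the corresponding label path of every vertex, which costs $2Wn$ arcs. Select also all links and the tail. These are at most $k$ arcs, and they cover the tail in every trace.

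(iii) Let $A'$ attain $\mathrm{OPT}(Bk)$, and put $L(x)=\{\sigma:P(x,\sigma)\subseteq A'\}$. Let $T$ be the set of tests $e=uv$ such that $\pi_e(\sigma)\in L(v)$ for some $\sigma\in L(u)$. The budget gives
$$\sum_{uv\in E}\bigl(|L(u)|+|L(v)|\bigr)=\sum_x\deg(x)|L(x)|\le 4Bn .$$
So at most $4Bn/s=n/128$ tests have $|L(u)|+|L(v)|>s$. Label each vertex $x$ independently by a uniform element of $L(x)$, or arbitrarily if $L(x)$ is empty. Each remaining test of $T$ is satisfied with probability at least $1/s^2$. There are thus at most $2\delta s^2n=n/128$ of these, and $T$ is small.

Consider the trace of a route $R$. A path in it from the source to $\mathrm{out}_e$, where $e=uv$, traverses $P(u,\sigma)$ and $P(v,\pi_e(\sigma))$ for some $\sigma$. So if $e\notin T$, neither $\mathrm{out}_e$ nor any later node is covered. If $R\not\subseteq T$, the coverage of the trace is therefore at most $g(h(R,T)+1)$. If $R\subseteq T$, it is at most $g\,h(R,T)+k$. Summing over the routes gives (1). □

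Parts (i) and (ii) give the satisfiable case and the structural claims of Theorem 1. It remains to construct routes with few transitions for which the right side of (1) is suitably bounded for *every* small set $T$.

#### 3.1.3 Routes from an expander

A random walk on an expander leaves a small set quickly, but it may repeat tests or visit tests that share a vertex. We use a randomized depth-first search instead. It never creates such a conflict, and it backtracks so rarely that its final stack still leaves small sets at an exponential rate.

**Fact 2** (Alon 2021, Theorem 1.3) *For every fixed even $d\ge4$ and all sufficiently large $n$, one can construct in deterministic polynomial time a $d$-regular graph on $n$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}+1$.*

In this section $\Lambda=\Lambda_0$ and $n=n_0$. Put $\lambda=1/(64q)$, and fix a power of two $d\ge 4$ with $2\sqrt{d-1}+1\le\lambda d$. Let $H$ be the graph of Fact 2, with the set $E$ of tests as its vertex set. Neighbors and walks in $H$ are counted with multiplicity.

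The adjacency matrix of $H$ is $d/n$ times the all-ones matrix plus a matrix of norm at most $\lambda d$. This has two standard consequences. First, for $Y,Z\subseteq E$, the number of adjacent pairs in $Y\times Z$ is at most
$$d|Y||Z|/n+\lambda d\sqrt{|Y||Z|}.\tag{2}$$
Second, the principal submatrix on a small set $T$ has norm at most $(1/64+\lambda)d\le d/32$. So the number of walks with $j$ vertices, all in $T$, is at most
$$(n/64)(d/32)^{j-1}.\tag{3}$$

**Lemma 2** *Let $1\le\ell\le\gamma n$. There is a polynomial-time procedure that uses $\lfloor\log_2n\rfloor+2\ell\log_2 d$ random bits and always outputs a route $R$ of length $\ell$ that is a path in $H$. For every small set $T$ and every $j\ge0$,*
$$\Pr[h(R,T)\ge j]\le4^{-j}.$$

*Proof* The procedure maintains a stack of tests. A test is *blocked* if it shares a vertex with a test that has been pushed at any earlier time. In particular, pushed tests are blocked, and blocked tests stay blocked.

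First push a uniform element of a fixed set of $2^{\lfloor\log_2n\rfloor}\ge n/2$ tests. Then repeat the following step until the stack has height $\ell$. If the top test has at least $d/2$ unblocked neighbors in $H$, push a uniform one of the first $d/2$ of them. Otherwise pop the top test. The output is the stack, read from the bottom. It is a path in $H$ whose tests are vertex-disjoint.

Consider a moment at which $x\le2\ell$ tests have been pushed. Let $Y$ be the set of popped tests and $Z$ the set of blocked tests. Then $|Z|\le2qx\le4q\gamma n\le n/4$. Each test in $Y$ has more than $d/2$ neighbors in $Z$, so (2) gives
$$|Y|/2\le|Y|/4+\lambda\sqrt{|Y||Z|}.$$
Hence $|Y|\le16\lambda^2|Z|\le32q\lambda^2x\le x/2$, and the stack has height at least $x/2$. It follows that the stack never becomes empty and that the procedure stops after at most $2\ell$ pushes. It also follows that the $j$th test of the output was among the first $2j$ tests pushed.

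Now let $j\ge1$ and suppose that $h(R,T)\ge j$. Then there are a walk $e_1,\dots,e_j$ inside $T$ and indices $1=a_1<\dots<a_j\le2j$ such that the first push is $e_1$ and, for $i\ge2$, push number $a_i$ follows the edge of the walk from $e_{i-1}$ to $e_i$. For a fixed walk and fixed indices, conditioning on the history before each push bounds the probability of this event by $(2/n)(2/d)^{j-1}$. There are $\binom{2j-1}{j-1}\le4^{j-1}$ choices of indices. By (3),
$$\Pr[h(R,T)\ge j]\le4^{j-1}\cdot\frac n{64}\Bigl(\frac d{32}\Bigr)^{j-1}\cdot\frac2n\Bigl(\frac2d\Bigr)^{j-1}=\frac{4^{-(j-1)}}{32}\le4^{-j}.\qquad□$$

Any family of such routes has $J\le dn$. We apply Lemma 1 with the constant $W=8q+2d$. Then $k=\Theta(n)$, and $k$ does not depend on $t$.

*Proof of Theorem 1(a)* Let $\ell=\lceil\log_4n\rceil$, and take one route for every string of random bits. This gives $t\le nd^{2\ell}=n^{O(1)}$ routes. By Lemma 2, every small set $T$ has
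$$\mathrm{pre}(T)\le t\sum_{j\ge1}4^{-j}=t/3,\qquad \mathrm{full}(T)\le t\,4^{-\ell}\le t/n.$$
So the right side of (1) is $O(t)$. □

*Proof of Theorem 1(d)* Let $\ell=\lfloor\gamma n\rfloor$, and sample $t$ routes independently. For a fixed small set $T$, Lemma 2 gives $\mathbb E\,2^{h(R,T)}\le\sum_{j\ge0}2^j4^{-j}=2$. By Markov's inequality,
$$\Pr[\mathrm{pre}(T)\ge t+2n]\le2^t/2^{t+2n}=4^{-n}.$$
There are at most $2^n$ small sets. With probability at least $1-2^{-n}$, all of them satisfy $\mathrm{pre}(T)\le t+2n$, and hence also $\mathrm{full}(T)\le(t+2n)/\ell$. Since $k/\ell=O(1)$, the right side of (1) is $O(k+t)$. For $t=k$, the bound $M\ge k^2/4$ gives $k+t\le4\sqrt M$. □

#### 3.1.4 Routes from pairwise independence

*Proof of Theorem 1(b)* Partition the tests of $\Lambda_0$ greedily into $m\le2q$ nonempty matchings $E_1,\dots,E_m$. Let $p$ be the least prime with $p\ge\max\{t,2/\gamma\}$. Fix a map $\chi:\mathbb F_p\to\{1,\dots,m\}$ that takes each value at least $\lfloor p/m\rfloor\ge p/(4q)$ times. Let $\Lambda$ consist of disjoint copies of $\Lambda_0$ indexed by $z\in\mathbb F_p^4$, so that $n=p^4n_0$.

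For $0\le i<t$, route $i$ consists of *rounds* $y=0,\dots,\lfloor\gamma p\rfloor-1$. Round $y$ lists, for every $z$ with $z_1+iz_2=y$, the matching $E_{\chi(z_3+iz_4)}$ of copy $z$. A round has at most $n/p$ tests, and each copy contributes at most one matching to the sequence. So the sequence is a route. We have $J\le tn$, and we take $W=8q+2t$.

Let $T$ be small, and let $y_i$ be the number of initial rounds of route $i$ that lie entirely in $T$. We claim that $\sum_iy_i<8qp$.

Suppose not. Fix a test $e$ of $\Lambda_0$, choose $z$ uniformly, and consider for each $i$ the event
$$z_1+iz_2\in\{0,\dots,y_i-1\}\quad\text{and}\quad e\in E_{\chi(z_3+iz_4)} .$$
This event has probability at least $y_i/(4qp)$, and it implies that copy $z$ of $e$ belongs to $T$. The events are pairwise independent, because for $i\ne i'$ the four linear forms involved are linearly independent. The number of events that occur thus has mean $\nu\ge2$ and variance at most $\nu$. By Chebyshev's inequality it is zero with probability at most $1/2$. Hence $T$ contains at least half of the copies of every test, which contradicts smallness.

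The claim gives
$$\mathrm{pre}(T)\le\sum_i(y_i+1)\frac np\le(8q+1)n,\qquad \mathrm{full}(T)\le\frac{8qp}{\lfloor\gamma p\rfloor}\le\frac{16q}\gamma .$$
Since $t\le n$, the right side of (1) is $O(Wn+k)=O(k)$, with a constant independent of $t$. □

#### 3.1.5 Routes from affine flags

To make $k$ and $t$ nearly equal without randomness, we must control prefixes of all lengths at once. We do so with nested affine subspaces.

*Proof of Theorem 1(c)* Put $r=\lceil1/\varepsilon\rceil$, and choose a prime $p$ with $n_0\le p\le2n_0$. Add to $\Lambda_0$ a disjoint copy of a subinstance with $p-n_0$ tests. The result has $p$ tests, and its value is $1$ or at most $2\delta$ in the respective cases. Let $\Lambda$ consist of $p^{r-1}$ disjoint copies of it, so that $n=p^r$. We identify the tests of $\Lambda$ with $\mathbb F_p^r$: the first $r-1$ coordinates name the copy and the last names the test.

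Identify polynomials of degree less than $r$ over $\mathbb F_p$ with their coefficient vectors. Put $v(b)=(1,b,\dots,b^{r-1})$, so that $\langle f,v(b)\rangle=f(b)$.

We define one route for every $a\in\mathbb F_p^r$ with distinct coordinates, so $t=\Theta(p^r)$. The polynomials $Q_i=\prod_{j=1}^i(X-a_j)$, for $0\le i<r$, form a basis. Hence there is a unique point $x(a)$ with
$$\langle Q_i,x(a)\rangle=a_{i+1}\qquad(0\le i<r).$$
For $0\le i<r$ let
$$K_i(a)=x(a)+\mathrm{span}\{v(a_1),\dots,v(a_i)\}.$$
By the Vandermonde determinant, $v(a_1),\dots,v(a_{r-1})$ remain linearly independent when their last coordinates are deleted. So $|K_i(a)|=p^i$, and $K_{r-1}(a)$ contains exactly one test of each copy.

List the points $x(a)+\sum_jy_jv(a_j)$ of $K_{r-1}(a)$ in the reflected $p$-ary Gray code order of $y$, starting at $y=0$, with $y_1$ changing fastest. This is a route, since its length is $n/p\le\gamma n$. Its first $p^i$ tests form $K_i(a)$, and consecutive tests differ by some $\pm v(a_j)$. Thus $J\le2pn$, and we take $W=8q+4p$. It follows that
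$$k=\Theta(p^{r+1}),\qquad M=\Theta(p^{2r+1}).$$

Let $T$ be small, with density $\mu\le1/64$. Let $m_i$ be the number of routes $a$ with $K_i(a)\subseteq T$. We claim that
$$m_i\le r^ip^{r-i}\qquad(0\le i<r).\tag{4}$$

For $b\in\mathbb F_p^i$ and $z\in\mathbb F_p^r$, let $D(b,z)$ be the density of $T$ in $z+\mathrm{span}\{v(b_1),\dots,v(b_i)\}$. The function $D(b,\cdot)$ is obtained from the indicator $1_T$ by keeping the Fourier coefficients of those $f$ that vanish at $b_1,\dots,b_i$. A nonzero $f$ has fewer than $r$ roots. For uniform $b$ and $z$, Parseval's identity therefore gives
$$\mathbb E\,(D(b,z)-\mu)^2=\sum_{f\ne0}|\widehat{1_T}(f)|^2\,\Pr_b[f(b_1)=\dots=f(b_i)=0]\le\mu(r/p)^i .$$
Since $\mu\le(1-\mu)^2$, we get $\Pr[D(b,z)=1]\le(r/p)^i$. So at most $r^ip^r$ pairs $(b,z)$ have $D(b,z)=1$.

Each $a$ counted by $m_i$ yields $p^i$ such pairs, namely $b=(a_1,\dots,a_i)$ with any $z\in K_i(a)$. Moreover, each of these pairs determines $a$. Indeed, for $i\le j<r$ the polynomial $Q_j$ vanishes at $a_1,\dots,a_i$, so $a_{j+1}=\langle Q_j,z\rangle$, and $Q_j$ depends only on $a_1,\dots,a_j$. Hence $m_ip^i\le r^ip^r$, which is (4).

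A route $R$ with $p^i\le h(R,T)<p^{i+1}$ is counted by $m_i$. Therefore
$$\mathrm{pre}(T)\le\sum_{i<r}m_ip^{i+1}=O(p^{r+1}),\qquad\mathrm{full}(T)=m_{r-1}=O(p).$$
The right side of (1) is $O(p^{r+2})$. This is $O(M^{1/2+\varepsilon})$, because $(r+2)/(2r+1)\le1/2+\varepsilon$. □

This completes the proof of Theorem 1.

### 3.2 Tree traces

The traces constructed above are not trees, and neither are those in the reduction of Bonchi et al. For trees we prove hardness of the exact problem.

**Theorem 2** *The $(k,\eta)$-COVER problem is NP-complete in each of the following cases: (i) there are two tree traces, both of depth three; (ii) every trace is a path with at most two arcs.*

*Proof* Membership in NP is clear. It is NP-complete to decide, given a simple bipartite graph $(U,V,E)$ and an integer $\kappa$, whether the graph contains $K_{\kappa,\kappa}$ (Garey and Johnson 1979, problem GT24). Equivalently, one asks whether some $\kappa^2$ edges have at most $2\kappa$ endpoints in total. We may assume $|U|,|V|\ge\kappa$ and $|E|\ge\kappa^2$. The coverage targets below are then at most $M$, and $\eta$ is the target divided by $M$.

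(i) Take two sources $s_U$ and $s_V$, the nodes $U\cup V$, and two nodes $w_e,w'_e$ for each edge $e$. The first trace has the arcs $(s_U,u)$ for $u\in U$, and the arcs $(u,w_e)$ and $(w_e,w'_e)$ for $e=uv\in E$. The second trace is defined in the same way from $s_V$ and $V$. Let $G$ be their union, let $k=2\kappa+3\kappa^2$, and let the target be $k+\kappa^2$.

A copy of $K_{\kappa,\kappa}$ gives $k$ arcs that cover $\kappa+2\kappa^2$ nodes in each trace, which meets the target.

Conversely, charge each covered node of a trace to its incoming arc in that trace. Only the arcs $(w_e,w'_e)$ can be charged twice. If the target is met, there are therefore $\kappa^2$ edges $e=uv$ with $w'_e$ covered in both traces. Each of them needs its own three arcs $(u,w_e)$, $(v,w_e)$ and $(w_e,w'_e)$, and each endpoint needs its source arc. So these edges have at most $2\kappa$ endpoints.

(ii) Take a node $w$, arcs $(u,w)$ for $u\in U$, and arcs $(w,v)$ for $v\in V$. For each edge $uv$ take the trace $u\to w\to v$. Add $|V|-\deg(u)$ traces $u\to w$ for each $u\in U$, and $|V|$ traces $w\to v$ for each $v\in V$.

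A set $A'$ of arcs corresponds to a set of $|A'|$ vertices. Its coverage is $|V||A'|$ plus the number of edges spanned by these vertices. With $k=2\kappa$, the target $2\kappa|V|+\kappa^2$ can be met exactly when the graph contains $K_{\kappa,\kappa}$. □

Unless P = NP, neither the number of traces in (i) nor the length in (ii) can be lowered. A single trace is solved exactly by Theorem 3 below, and for trees of depth one the coverage is additive over arcs.

## 4 Greedy algorithm

The **Greedy** algorithm of Bonchi et al. makes $k$ steps. Each step adds an unselected arc of largest marginal gain, with ties broken arbitrarily. Although coverage is not submodular, the argument of Nemhauser et al. (1978) applies to the nodes adjacent to the sources. This is enough to match Theorem 1.

**Theorem 3** *On every instance, the coverage $\Gamma$ of Greedy satisfies*
$$\mathrm{OPT}(k)\le t\,\Gamma,\qquad \mathrm{OPT}(k)\le1.6\min\{k,|N|\}\,\Gamma,\qquad \mathrm{OPT}(k)\le1.6\,\Gamma^2 .$$
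*Hence its ratio is at most $\min\{t,\ 1.6k,\ 1.6|N|,\ \sqrt{1.6M}\}$.*

*Proof* Fix an optimal solution $A^*$. Let $\tau\le t$ be the number of traces in which it covers some node, and let $\Delta$ be the largest number of nodes it covers in one trace. Then $\mathrm{OPT}(k)\le\tau\Delta$. The covered nodes of a trace are heads of distinct arcs of $A^*$, so $\Delta\le\min\{k,|N|,M\}$.

We first show that $\Gamma\ge\Delta$. Suppose the current solution leaves a non-source node of some trace uncovered. Let $v$ be the first such node in a topological order of that trace. Any arc of the trace into $v$ starts at a source or at a covered node. That arc is not yet selected, and adding it covers $v$. So every step gains at least one until all nodes are covered, and $\Gamma\ge\min\{k,M\}\ge\Delta$.

Next we show that $\tau\le1.6\,\Gamma$. In each of the $\tau$ traces $\phi$, choose a node $v_\phi$ that is entered from a source by an arc of $A^*\cap A_\phi$. Let $\Gamma_i$ be the coverage after $i$ steps. At that time at least $\tau-\Gamma_i$ of the pairs $(\phi,v_\phi)$ are uncovered. Each of them is covered by a single arc of $A^*$, so $\Gamma_{i+1}-\Gamma_i\ge(\tau-\Gamma_i)/k$. By induction,
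$$\Gamma\ge\bigl(1-(1-1/k)^k\bigr)\tau\ge(1-1/\mathrm e)\,\tau\ge\tau/1.6 .$$

The three inequalities now follow from $\mathrm{OPT}(k)\le\tau\Delta$. The third gives $\mathrm{OPT}(k)\le\sqrt{1.6\,\mathrm{OPT}(k)}\;\Gamma\le\sqrt{1.6M}\,\Gamma$. □

In particular, the bad example for Greedy in Bonchi et al. (2013, Lemma 2) is tight up to a constant factor.

## 5 Conclusions

For DAG traces, the best polynomial-time ratio for MAXCOVER is $\Theta(k)$ in terms of the budget and $\Theta(t)$ in terms of the number of traces, assuming P ≠ NP. It is $\Theta(\sqrt M)$ in terms of the total number of non-source trace nodes, assuming NP ≠ ZPP. Greedy attains all three bounds.

Two questions remain. First, our deterministic lower bound in terms of $M$ is $M^{1/2-\varepsilon}$. An explicit family of routes as good as the random one in Theorem 1(d) would raise it to $\Omega(\sqrt M)$. Second, for tree traces we have proved only NP-completeness and the upper bounds of Theorem 3. Does the ratio $\Theta(k)$ remain optimal in that case?

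## References

- Ajtai M, Komlós J, Szemerédi E (1987) Deterministic simulation in LOGSPACE. In: Proceedings of STOC, pp 132–140
- Alon N (2021) Explicit expanders of every degree and size. Combinatorica 41:447–463. arXiv:2003.11673
- Alon N, Feige U, Wigderson A, Zuckerman D (1995) Derandomized graph products. Comput Complex 5:60–75
- Alon N, Goldreich O, Håstad J, Peralta R (1992) Simple constructions of almost $k$-wise independent random variables. Random Struct Algorithms 3:289–304
- Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. J ACM 45:501–555
- Arora S, Safra S (1998) Probabilistic checking of proofs: a new characterization of NP. J ACM 45:70–122
- Ben-Eliezer I, Krivelevich M, Sudakov B (2012) The size Ramsey number of a directed path. J Comb Theory B 102:743–755
- Bonchi F, De Francisci Morales G, Gionis A, Ukkonen A (2013) Activity preserving graph simplification. Data Min Knowl Discov 27:321–343
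- Chor B, Goldreich O (1989) On the power of two-point based sampling. J Complex 5:96–106
- Dinur I, Steurer D (2014) Analytical approach to parallel repetition. In: Proceedings of STOC, pp 624–633
- Dodis Y, Khanna S (1999) Designing networks with bounded pairwise distance. In: Proceedings of STOC, pp 750–759
- Draganić N, Glock S, Krivelevich M (2021) Short proofs for long induced paths. arXiv:2106.08975
- Draganić N, Keevash P (2024) Long induced paths in expanders. arXiv:2402.02256
- Feige U (1998) A threshold of $\ln n$ for approximating set cover. J ACM 45:634–652
- Garey MR, Johnson DS (1979) Computers and intractability. Freeman, San Francisco
- Gomez-Rodriguez M, Leskovec J, Krause A (2010) Inferring networks of diffusion and influence. In: Proceedings of KDD, pp 1019–1028
- Kortsarz G (2001) On the hardness of approximating spanners. Algorithmica 30:432–450
- Mathioudakis M, Bonchi F, Castillo C, Gionis A, Ukkonen A (2011) Sparsification of influence networks. In: Proceedings of KDD, pp 529–537
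- Nagano K, Kawahara Y, Aihara K (2011) Size-constrained submodular minimization through minimum norm base. In: Proceedings of ICML, pp 977–984
- Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. Math Program 14:265–294
- Piccolo SA, Tagarelli A (2026) The CriticalSet problem: identifying critical contributors in bipartite dependency networks. arXiv:2604.21537
- Raz R (1998) A parallel repetition theorem. SIAM J Comput 27:763–803
- Sheldon D et al (2010) Maximizing the spread of cascades using network design. In: Proceedings of UAI. arXiv:1203.3514
- Wenger R (1991) Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. J Comb Theory B 52:113–116
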